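\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}

\title{A short proof of convergence and error bounds for kinetic Langevin
samplers with an exact harmonic step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schuh proved contraction in $L^2$-Wasserstein distance and non-asymptotic error
bounds for two kinetic Langevin samplers that integrate the quadratic part of
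the potential exactly. We give one short proof for both samplers. Contraction
follows from two quadratic inequalities, each used forward and backward in time.
The error bounds follow from a single step, whose error is exactly the remainder
of a quadrature rule. We obtain the same rate in the same distance and smaller
error constants. For the second-order sampler the admissible step size doubles.
\end{abstract}

\section{Introduction}

The kinetic Langevin dynamics with friction $\gamma>0$,
\begin{equation}\label{eq:LD}
\rmd X_t=V_t\,\rmd t,\qquad
\rmd V_t=-\big(\nabla U(X_t)+\gamma V_t\big)\rmd t+\sqrt{2\gamma}\,\rmd B_t,
\end{equation}
driven by a standard Brownian motion $B$ in $\R^d$, preserves the probability
measure $\mu\propto e^{-U(x)-|v|^2/2}\rmd x\,\rmd v$, see
\cite[Proposition 6.1]{Pa}. If $U(x)=\frac12x\cdot Kx+G(x)$, one can sample
approximately from $\mu$ by alternating the exact solution $\cG$ of the linear
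equation with velocity kicks $\cP$ by the force $-\nabla G$. For convex $G$,
Schuh \cite{Sc26} showed that the resulting $\cP\cG$- and $\cP\cG\cP$-samplers
contract at rate $c=\min(\gamma/8,\kappa/(4\gamma))$, where $\kappa$ is the least
eigenvalue of $K$, and that their biases are of first and second order in the
step size $h$. The aim of this note is a simpler proof of these results.

\paragraph{Overview of the literature}
Synchronous coupling in a twisted Euclidean norm is the usual route to
Wasserstein contraction for \eqref{eq:LD} and its discretizations
\cite{CCBJ,DR,Mo,SZ,LPW}. For the two samplers considered here we know of no
proof other than that of \cite{Sc26}, which builds on \cite{Sc24}. From there we
take the norm, its dissipation along the harmonic flow, the use of co-coercivity
in the kick, and the idea, used for the $\cP\cG$-sampler, of adding a
time-dependent multiple of the squared velocity to the squared norm. None of the
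estimates of these two papers is assumed below.

Bounding the bias by contraction of the scheme and a local error at stationarity
is the strategy of Sanz-Serna and Zygalakis \cite{SZ}. Separating the centred part
of the local error goes back to Milstein's mean-square analysis, see
\cite{MT,LZT}. Two devices come from deterministic integration
\cite[Chapters II and XIII]{HLW}: a Strang splitting is a half step composed with
its adjoint, and Deuflhard's method \cite{De} is the trapezoidal rule in the
variation-of-constants formula.

\paragraph{Main contribution}
We prove Theorems 3, 5, 7, 10, 12 and 13 of \cite{Sc26} from two observations.
\begin{itemize}
\item The estimates for a harmonic flow followed by a kick remain valid for a
\emph{negative} step size, and then they control a kick followed by a harmonic
flow. The $\cP\cG\cP$-step is the composition of these two maps. It therefore
needs no contraction proof of its own, and the second-order expansion of the
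squared velocity in \cite{Sc26}, with its tuned parameters, is not needed.
\item Before the last kick, one step of the sampler differs from the diffusion
by \emph{exactly} the remainder of the rectangle or trapezoidal rule for one
function of the stationary diffusion. One integration by parts gives order one,
and a second gives order two. This replaces the two multi-step error analyses of
\cite[Section 5.2]{Sc26}, with their coupled recursions and discrete Gr\"onwall
arguments.
\end{itemize}

\paragraph{Outlook of the paper}
Section~\ref{sec:frame} fixes the setting, Sections~\ref{sec:conv}
and~\ref{sec:compl} state the results, and Section~\ref{sec:proofs} contains their
complete proofs. Appendix~\ref{app} is a supplement prompted by a misprint in
\cite{Sc26} (Remark~\ref{rem:compare}); Section~\ref{sec:proofs} does not use it.

\section{Framework and splitting schemes}\label{sec:frame}

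\subsection{Assumptions on the potential}

\begin{assumption}\label{ass:U}
We have $U(x)=\frac12x\cdot Kx+G(x)$, where $K$ is symmetric with least
eigenvalue $\kappa>0$ and largest eigenvalue $L_K$, and $G$ is convex and
differentiable with $L_G$-Lipschitz gradient.
\end{assumption}

Such a gradient is co-coercive \cite[Theorem 2.1.5]{Ne}:
\begin{equation}\label{eq:coco}
|\nabla G(x)-\nabla G(x')|^2\le L_G\,(\nabla G(x)-\nabla G(x'))\cdot(x-x').
\end{equation}
The next assumption enters only the second-order error bound.

\begin{assumption}\label{ass:H}
We have $G\in C^3(\R^d)$ and $|\nabla^3G(x)[u,w]|\le L_H|u||w|$ for all
$x,u,w\in\R^d$.
\end{assumption}

\subsection{Splitting schemes}

Write $y=(x,v)$, $Ay=(v,-Kx-\gamma v)$ and $Jw=(0,w)$. The kick of length
$t\in\R$ and the harmonic step of length $h>0$ are
\[
\cP_ty=y-tJ\nabla G(x),\qquad
\cG_hy=e^{hA}y+\sqrt{2\gamma}\int_0^he^{(h-s)A}J\,\rmd B_s .
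\]
Note that $\cP_t^{-1}=\cP_{-t}$. Both samplers iterate independent copies of the
random map
\[
\cS=\cP_b\,\cG_h\,\cP_a,\qquad
(a,b)=\begin{cases}(0,h)&\text{for the $\cP\cG$-sampler},\\
(h/2,h/2)&\text{for the $\cP\cG\cP$-sampler}.\end{cases}
\]
We denote the transition kernel by $\pi_h$.

\section{Convergence results}\label{sec:conv}

Let $\tau=\min(1/8,\kappa\gamma^{-2}/4)$, so that $c=\gamma\tau$, and set
\[
\|(z,w)\|^2=\gamma^{-2}z\cdot Kz+\tfrac12\big|(1-2\tau)z+\gamma^{-1}w\big|^2
+\tfrac12\big|\gamma^{-1}w\big|^2 .
\]
Then $\rho(y,y')=\|y-y'\|$ is the distance of \cite{Sc26}.\footnote{The
off-diagonal block is $(1-2\tau)/(2\gamma)$, as in the proofs of \cite{Sc26}. The
factor $\gamma^{-1}$ is omitted in display (9) there.} We write $\cW_{2,\rho}$ and
$\cW_2$ for the $L^2$-Wasserstein distances built on $\rho$ and on the Euclidean
distance, and put
\[
M_2=\min\Big(\frac1{4\gamma^2},\frac9{128}+\frac{\kappa}{\gamma^2}\Big)^{-1/2},
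\qquad
M_1=M_2\max\Big(\frac{L_K}{\gamma^2}+1,\frac3{2\gamma^2}\Big)^{1/2}.
\]
Below, $\nu$ and $\eta$ are arbitrary probability measures on $\R^{2d}$ with
finite second moments.

\begin{theorem}[Convergence for both samplers]\label{thm:conv}
Let Assumption~\ref{ass:U} hold, and let
\begin{equation}\label{eq:cond}
L_G\gamma^{-2}\le\frac12,\qquad
h\le\min\Big(\frac1{2\gamma},\frac{\gamma}{2L_K}\Big).
\end{equation}
For either sampler and all $k\in\mathbb N$,
\[
\cW_{2,\rho}(\nu\pi_h^k,\eta\pi_h^k)\le e^{-ckh}\cW_{2,\rho}(\nu,\eta),\qquad
\cW_2(\nu\pi_h^k,\eta\pi_h^k)\le M_1e^{-ckh}\cW_2(\nu,\eta).
\]
The kernel $\pi_h$ has exactly one invariant probability measure $\mu_h$. It has
finite second moments, so one may take $\eta=\eta\pi_h^k=\mu_h$.
\end{theorem}

\begin{proof}See Section~\ref{sec:pconv}.\end{proof}

This contains \cite[Theorems 3 and 5]{Sc26}. The second of these, on the
$\cP\cG\cP$-sampler, assumes $h\le\min(1/(4\gamma),\gamma/(4L_K))$.

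\section{Complexity analysis}\label{sec:compl}

\begin{theorem}[Strong accuracy and complexity]\label{thm:bias}
Let Assumption~\ref{ass:U} and \eqref{eq:cond} hold, and let $\nabla G(0)=0$. Then
$\cW_{2,\rho}(\mu,\mu_h)\le\beta$ in each of the following cases:
\begin{enumerate}
\item[(i)] for either sampler, with
\[
\beta=\frac{3h}{2c\gamma}\,L_G\sqrt{\frac{d(\gamma^2+L_K)}{\kappa}}\,;
\]
\item[(ii)] for the $\cP\cG\cP$-sampler under Assumption~\ref{ass:H}, with
\[
\beta=\frac{h^2}{c\gamma}\Big(L_G(\gamma^2+L_K)\sqrt{\frac d\kappa}
+\frac{L_Hd}4\Big).
\]
\end{enumerate}
In both cases, for all $k\in\mathbb N$,
\begin{equation}\label{eq:complex}
\begin{aligned}
\cW_{2,\rho}(\nu\pi_h^k,\mu)&\le e^{-ckh}\cW_{2,\rho}(\nu,\mu_h)+\beta,\\
\cW_2(\nu\pi_h^k,\mu)&\le M_1e^{-ckh}\cW_2(\nu,\mu_h)+M_2\beta .
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}See Section~\ref{sec:pcompl}.\end{proof}

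\begin{remark}[Comparison with the original bounds]\label{rem:compare}
\normalfont
The hypothesis $\int x\,\rmd\mu=0$ of \cite{Sc26} is not needed. Case (i) contains
\cite[Theorems 7 and 10]{Sc26}, which have $8$ in place of $3/2$ and $2\gamma^2$
in place of $\gamma^2$. In \cite[Theorems 12 and 13]{Sc26} the bias is bounded by
\begin{equation}\label{eq:orig}
\mathcal C\,\frac{h^2}c\Big(L_G\sqrt d\sqrt{\frac{L_K}{\gamma^2}
+\frac{\gamma^2}\kappa+\frac{L_K}\kappa+\frac{L_K^2}{\kappa\gamma^2}}
+\sqrt{L_H}\,\frac d\gamma\Big)
\end{equation}
with an unspecified number $\mathcal C$. The argument given there yields $L_H$
rather than $\sqrt{L_H}$: its squared errors (42) and (43) carry $L_H^2$, and the
exponent is lost when the terms are collected. Case (ii) gives the corrected bound
with $\mathcal C=\sqrt2$, and the printed one with
$\mathcal C=\max(\sqrt2,\sqrt{L_H}/4)$. Appendix~\ref{app} shows that
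\eqref{eq:orig} holds as printed even with an absolute constant.
\end{remark}

\section{Proofs}\label{sec:proofs}

We begin with two reductions. With $\alpha=1-2\tau\in[\frac34,1]$ and
$u=w/\gamma$, Young's inequality gives
\begin{equation}\label{eq:equiv}
\tfrac16\alpha^2|z|^2+\tfrac14|u|^2\le\|(z,w)\|^2-\gamma^{-2}z\cdot Kz
\le\alpha^2|z|^2+\tfrac32|u|^2 .
\end{equation}
Hence $|y|\le M_2\|y\|\le M_1|y|$, and the bounds in $\cW_2$ follow from those in
$\cW_{2,\rho}$.

Next, $(\gamma X_{t/\gamma},V_{t/\gamma})$ solves \eqref{eq:LD} with friction $1$
and potential $U(\cdot/\gamma)$, and the samplers transform in the same way. This
replaces $(K,L_G,L_H,h,c)$ by
$(K/\gamma^2,L_G/\gamma^2,L_H/\gamma^3,\gamma h,c/\gamma)$, keeps $\tau$, and
multiplies $\rho$ and $\beta$ by $\gamma$. So from now on
\[
\gamma=1,\qquad c=\tau=\min\big(\tfrac18,\tfrac\kappa4\big),\qquad
L_G\le\tfrac12,\qquad h\le\tfrac12,\qquad hL_K\le\tfrac12 .
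\]

\subsection{Proof of the convergence result}\label{sec:pconv}

For $t\in\{-a,b\}\subset[-\frac14,\frac12]$ define
\[
\|(z,w)\|_t^2=\|(z,w)\|^2+t\lambda_t|w|^2,\qquad
\lambda_t=\big(\tfrac32-t\big)^{-1}.
\]
Since $-\frac17\le t\lambda_t\le\frac12$ and $|w|^2\le2\|(z,w)\|^2$, this is an
inner product norm, and $\|\cdot\|_t\le\sqrt2\,\|\cdot\|$.

\begin{lemma}[Kicks]\label{lem:P}
For all $y,y'\in\R^{2d}$,
\[
\|\cP_by-\cP_by'\|\le\|y-y'\|_b,\qquad \|\cP_ay-\cP_ay'\|_{-a}\le\|y-y'\| .
\]
\end{lemma}

\begin{proof}
Let $(z,w)=y-y'$ and $g=\nabla G(x)-\nabla G(x')$. By \eqref{eq:coco},
$(1-2\tau)\,g\cdot z\ge\frac32|g|^2$. Expanding the square gives
$\|\cP_ty-\cP_ty'\|^2=\|y-y'\|^2+t\theta$, where
\[
\theta=-(1-2\tau)\,g\cdot z+t|g|^2-2g\cdot w
\le-\lambda_t^{-1}|g|^2-2g\cdot w\le\lambda_t|w|^2 .
\]
For $t=b$ this is the first claim. For $t=-a\le0$ it gives
$\|\cP_a^{-1}y-\cP_a^{-1}y'\|\ge\|y-y'\|_{-a}$, which is the second.
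\end{proof}

\begin{lemma}[Harmonic flow]\label{lem:G}
For all $y\in\R^{2d}$ we have $\|e^{hA}y\|_b\le e^{-\tau h}\|y\|_{-a}$, and
$\|e^{sA}y\|\le\|y\|$ for $s\ge0$.
\end{lemma}

\begin{proof}
Let $y_s=(z,w)=e^{(s+a)A}y$, so that $\dot z=w$ and $\dot w=-Kz-w$. Then
\[
\Big(\frac{\rmd}{\rmd s}+2\tau\Big)\|y_s\|^2
=-(1-4\tau)\,z\cdot Kz+\tau(1-2\tau)^2|z|^2-|w|^2\le-\tfrac13z\cdot Kz-|w|^2,
\]
because $\tau|z|^2\le\frac14z\cdot Kz$ and
$1-4\tau-\frac14(1-2\tau)^2=\frac34-3\tau-\tau^2\ge\frac13$. This proves the second
claim. For $t\in\{-a,b\}$ and $F(s)=e^{2\tau s}(\|y_s\|^2+s\lambda_t|w|^2)$, it
also gives
\begin{equation}\label{eq:F}
-\lambda_t^{-1}e^{-2\tau s}F'(s)\ge
\big(\tfrac12-\tfrac t3\big)z\cdot Kz+\big(\tfrac12-t\big)|w|^2+s\chi,
\end{equation}
where $\chi=2(1-\tau)|w|^2+2w\cdot Kz$. By Young's inequality,
$-\frac23|Kz|^2\le\chi\le3|w|^2+|Kz|^2$. Let $s$ lie between $0$ and $t$. Then
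$|s||Kz|^2\le\frac12z\cdot Kz$, so that
\[
s\chi\ge-\tfrac13z\cdot Kz\quad\text{if }t=b,\qquad
s\chi\ge-\tfrac12z\cdot Kz-3a|w|^2\quad\text{if }t=-a .
\]
As $b\le\frac12$ and $a\le\frac14$, the right side of \eqref{eq:F} is nonnegative
in both cases. Thus $F$ is nonincreasing between $0$ and $t$, and
\[
e^{\tau b}\|y_b\|_b\le\|y_0\|\le e^{-\tau a}\|y_{-a}\|_{-a}.
\]
Since $a+b=h$, $y_{-a}=y$ and $y_b=e^{hA}y$, the first claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Apply $\cS$ with the same noise to $y$ and $y'$. By the two lemmas,
\begin{equation}\label{eq:chain}
\|\cS y-\cS y'\|\le\|e^{hA}(\cP_ay-\cP_ay')\|_b
\le e^{-\tau h}\|\cP_ay-\cP_ay'\|_{-a}\le e^{-\tau h}\|y-y'\| .
\end{equation}
Iterating and integrating against an optimal coupling proves the contraction.
The kernel preserves finiteness of second moments, so Banach's fixed point
theorem provides $\mu_h$. By \eqref{eq:chain},
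$\pi_h^k\varphi(y)-\pi_h^k\varphi(y')\to0$ for bounded Lipschitz $\varphi$, and
dominated convergence shows that any two invariant probability measures agree.
\end{proof}

\subsection{Proof of the complexity result}\label{sec:pcompl}

Let $Y_s=(X_s,V_s)$ solve \eqref{eq:LD} with $Y_0\sim\mu$, and let $\cF_0$ be the
$\sigma$-field at time zero, which is independent of $B$. Put
\[
g_s=\nabla G(X_s),\qquad f(s)=e^{(h-s)A}Jg_s .
\]
Variation of constants gives $Y_h=\cG_hY_0-\int_0^hf(s)\,\rmd s$. By definition,
$\cG_h\cP_aY_0=\cG_hY_0-af(0)$ and $\cP_b^{-1}Y_h=Y_h+bf(h)$. Therefore
\begin{equation}\label{eq:key}
Y_h=\cP_b\big(\cG_h\cP_aY_0+\cE\big),\qquad
\cE=af(0)+bf(h)-\int_0^hf(s)\,\rmd s .
\end{equation}
The next lemma turns such an identity into a bound on the bias. We write
$\|\cdot\|_{L^2}$ and $|\cdot|_{L^2}$ for the root mean squares of $\|\cdot\|$ and
$|\cdot|$.

\begin{lemma}[One step suffices]\label{lem:one}
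Suppose that $Y_h=\cP_b(\cG_h\cP_aZ+D+N)$, where $Z\sim\mu$ is $\cF_0$-measurable,
$D$ and $N$ are square integrable, and $\E[N\mid\cF_0]=0$. Then
\[
\cW_{2,\rho}(\mu,\mu_h)\le\frac3{2\tau h}\|D\|_{L^2}
+\sqrt{\frac2{\tau h}}\,\|N\|_{L^2}.
\]
\end{lemma}

\begin{proof}
Put $W=\cW_{2,\rho}(\mu,\mu_h)$ and $q=e^{-\tau h}$. After adding an independent
random variable to $\cF_0$, choose an $\cF_0$-measurable $Z'\sim\mu_h$ with
$\|Z-Z'\|_{L^2}=W$. Let $\Delta=e^{hA}(\cP_aZ-\cP_aZ')$. Lemma~\ref{lem:P} gives
$\|Y_h-\cS Z'\|\le\|\Delta+N+D\|_b$, and \eqref{eq:chain} gives
$\|\Delta\|_b\le q\|Z-Z'\|$. Now $(Y_h,\cS Z')$ couples $\mu$ and $\mu_h$, and $N$
is orthogonal to the $\cF_0$-measurable vector $\Delta$. Hence
\[
W\le\big(q^2W^2+2\|N\|_{L^2}^2\big)^{1/2}+\sqrt2\,\|D\|_{L^2}.
\]
Define $r\ge0$ by $(1-q^2)r^2=2\|N\|_{L^2}^2$. If $W\ge r$, the square root is at
most $qW+(1-q)r$. So in any case $W\le r+\sqrt2\,\|D\|_{L^2}/(1-q)$. Finally,
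$\tau h\le\frac1{16}$ implies $1-q\ge\frac{31}{32}\tau h$ and $1-q^2\ge\tau h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Set $\Lambda=\sqrt{1+L_K}$ and $m=\Lambda L_G\sqrt{d/\kappa}\ge L_G\sqrt d$. From
$AJw=(w,-w)$ and $A^2Jw=-AJw-JKw$ we get
\begin{equation}\label{eq:AJ}
\|Jw\|=|w|,\qquad\|AJw\|\le\Lambda|w|,\qquad\|A^2Jw\|\le2\Lambda^2|w| .
\end{equation}
Since $Y_s\sim\mu$ and $\nabla G(0)=0$, integration by parts gives
$\kappa\,\E|X_s|^2\le\E[X_s\cdot\nabla U(X_s)]=d$. Thus $|g_s|_{L^2}\le m/\Lambda$.
The path $g$ is absolutely continuous with $|\dot g_s|\le L_G|V_s|$, so
$|\dot g_s|_{L^2}\le m$. Recall that $e^{(h-s)A}$ does not increase $\|\cdot\|$.

\emph{(i)} Integrating by parts in \eqref{eq:key},
\[
\cE=\int_0^h(s-a)f'(s)\,\rmd s,\qquad f'(s)=e^{(h-s)A}(J\dot g_s-AJg_s).
\]
Here $\|f'(s)\|_{L^2}\le2m$, whence $\|\cE\|_{L^2}\le h^2m$. Lemma~\ref{lem:one}
with $Z=Y_0$, $D=\cE$ and $N=0$ gives the bound $3hm/(2\tau)=\beta$.

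\emph{(ii)} Now $s-a=-p'(s)$ with $p(s)=s(h-s)/2$, and $\dot g_s=H_sV_s$ with
$H_s=\nabla^2G(X_s)$. A second integration by parts and It\^o's product rule give
\[
\cE=\int_0^hp(s)\,\rmd f'(s)
=\underbrace{\int_0^hp(s)e^{(h-s)A}R_s\,\rmd s}_{D}
+\underbrace{\sqrt2\int_0^hp(s)e^{(h-s)A}JH_s\,\rmd B_s}_{N},
\]
where
\[
R_s=A^2Jg_s-2AJ\dot g_s-JH_s\big(V_s+\nabla U(X_s)\big)+J\nabla^3G(X_s)[V_s,V_s].
\]
We have $\E|\nabla U(X_s)|^2=\E\operatorname{tr}\nabla^2U(X_s)\le\Lambda^2d$ and
$\E|V_s|^4\le3d^2$. By \eqref{eq:AJ}, each of the first three terms of $R_s$ is
therefore at most $2\Lambda m$ in $L^2$, and the last is at most $2L_Hd$. Since
$\int_0^hp=h^3/12$ and $\int_0^hp^2=h^5/120$, Minkowski's inequality and It\^o's
isometry yield
\[
\|D\|_{L^2}\le\frac{h^3}{12}(6\Lambda m+2L_Hd),\qquad
\|N\|_{L^2}^2\le\frac{h^5}{60}L_G^2d\le\frac{h^5m^2}{60}.
\]
Lemma~\ref{lem:one} with $Z=Y_0$ gives
\[
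\cW_{2,\rho}(\mu,\mu_h)\le\frac{h^2}\tau\Big(\frac34\Lambda m+\frac{L_Hd}4
+m\sqrt{\frac\tau{30}}\Big)\le\frac{h^2}\tau\Big(\Lambda m+\frac{L_Hd}4\Big)=\beta .
\]
In both cases \eqref{eq:complex} follows from Theorem~\ref{thm:conv} and the
triangle inequality.
\end{proof}

\appendix

\section{The dependence on the third derivative}\label{app}

The next proposition implies \eqref{eq:orig} with an absolute constant, whichever
power of $L_H$ is written there. A bound of this kind was proved for the
exponential midpoint scheme by Chen, Chewi, Lu and Zhang \cite{CCLZ}. As in their
work, the point is to estimate the weighted divergence of the mean local error in
a negative Sobolev norm.

\begin{proposition}
In case (ii) of Theorem~\ref{thm:bias} one may also take
$\beta=Ch^2(c\gamma)^{-1}L_G(\gamma^2+L_K)\sqrt{d/\kappa}$, where $C$ is an
absolute constant.
\end{proposition}

We use the stationary case of the superposition principle
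\cite[Theorem 8.2.1]{AGS}: if a vector field $\zeta\in L^2(\mu)$ satisfies
$\int\zeta\cdot\nabla\psi\,\rmd\mu=0$ for all $\psi\in C_c^\infty(\R^{2d})$, there
is a process $(Z_t)_{t\in[0,1]}$ with $Z_t=Z_0+\int_0^t\zeta(Z_s)\,\rmd s$ and
$Z_t\sim\mu$ for all $t$.

\begin{proof}
We keep the normalization and notation of Section~\ref{sec:proofs} and set
$\varepsilon=h^3\Lambda m$. The sign $\lesssim$ hides absolute constants, and
$O(\varepsilon)$ denotes a random vector of $L^2$ norm $\lesssim\varepsilon$. By
\eqref{eq:key} and Lemma~\ref{lem:one}, it suffices to find $Z$ and $N$ as in that
lemma with
\begin{equation}\label{eq:goal}
\cG_h\cP_aY_0+\cE=\cG_h\cP_aZ+N+O(\varepsilon),\qquad
\|N\|_{L^2}\lesssim h^{5/2}m .
\end{equation}

\emph{Step 1: the mean local error.} Let
$Q[\varphi]=\frac h2(\varphi(0)+\varphi(h))-\int_0^h\varphi(s)\,\rmd s$, always
acting on the variable $s$. This signed measure has total variation $2h$ and
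annihilates affine functions, and $\cE=Q[f]$. Taylor's formula, \eqref{eq:AJ} and
the moment bounds above give
\begin{gather*}
f(s)=Jg_s+(h-s)AJg_0+O(h^2\Lambda m),\\
X_s=\bar X_s+O(h^2\Lambda\sqrt d),\qquad
\bar X_s=X_0+sV_0+\sqrt2\int_0^sB_t\,\rmd t .
\end{gather*}
So $\cE=JQ[\nabla G(\bar X_s)]+O(\varepsilon)$. Given $\cF_0$, the vector
$\bar X_s$ is Gaussian with covariance $u_sI$, where $u_s=2s^3/3\le h^2$. Let $T_u$
be convolution with $\mathcal N(0,uI)$, and put
\[
\Phi(x,v)=Q\big[(T_{u_s}G)(x+sv)\big],\qquad\xi=\nabla_x\Phi .
\]
Then $N=JQ[\nabla G(\bar X_s)]-J\xi(Y_0)$ is centred given $\cF_0$, and
\begin{equation}\label{eq:mean}
\cE=J\xi(Y_0)+N+O(\varepsilon),\qquad
\|N\|_{L^2}\le2hL_G\sqrt{u_hd}\lesssim h^{5/2}m .
\end{equation}
We have $|(T_{u_s}\nabla G)(x+sv)-\nabla G(x)|\le hL_G(|v|+\sqrt d)$, and $Q$
annihilates $\nabla G(x)$ and $s\nabla G(x)$. With $L^2=L^2(\mu)$, it follows that
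\begin{equation}\label{eq:xi}
|\xi|_{L^2}\lesssim h^2m,\qquad|\nabla_v\Phi|_{L^2}\lesssim h^3m .
\end{equation}
Also $\xi$ is Lipschitz with constant $\lesssim h$.

\emph{Step 2: its divergence.} For $\psi\in C_c^\infty(\R^{2d})$ put
$[\psi]^2=|\nabla_x\psi|_{L^2}^2+\Lambda^2|\nabla_v\psi|_{L^2}^2$. We claim that
\begin{equation}\label{eq:div}
\Big|\int\xi\cdot\nabla_v\psi\,\rmd\mu\Big|\lesssim h^3m\,[\psi].
\end{equation}
Let $\varphi_n$ be the component of degree $n$ in the Hermite expansion of a
function $\varphi$ in $v$. This projection commutes with $\nabla_x$. The operator
$\nabla_v$ lowers the degree by one, and
$|\nabla_v\varphi_n|_{L^2}^2=n|\varphi_n|_{L^2}^2$. The integral in \eqref{eq:div}
thus equals $\sum_{n\ge0}I_n$, where
$I_n=\int\nabla_x\Phi_n\cdot\nabla_v\psi_{n+1}\,\rmd\mu$.

Let $F=\nabla_v\psi_{n+1}$ and $\delta F=\nabla U\cdot F-\operatorname{div}_xF$.
Integration by parts in $x$ gives $I_n=\int\Phi_n\,\delta F\,\rmd\mu$ and
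\[
|\delta F|_{L^2}^2=\int\Big(\sum_{i,j}\partial_{x_i}F_j\,\partial_{x_j}F_i
+F\cdot\nabla^2U\,F\Big)\rmd\mu
\le|\nabla_xF|_{L^2}^2+\Lambda^2|F|_{L^2}^2\le(n+1)[\psi_{n+1}]^2,
\]
where matrices carry the Frobenius norm. By Cauchy--Schwarz and \eqref{eq:xi},
\[
\sum_{n\ge1}|I_n|\le\Big(\sum_{n\ge1}2n|\Phi_n|_{L^2}^2\Big)^{1/2}[\psi]
=\sqrt2\,|\nabla_v\Phi|_{L^2}[\psi]\lesssim h^3m\,[\psi].
\]
For $n=0$ we have $\Phi_0=Q[T_{s^2+u_s}G]$. By the heat equation,
$\nabla_x\Phi_0=\operatorname{div}_x\Gamma$, where the symmetric matrix field
$\Gamma=Q[\frac12\int_0^{s^2+u_s}T_u\nabla^2G\,\rmd u]$ has operator norm at most
$2h^3L_G$. With $F=\nabla_v\psi_1$,
\[
|I_0|=\Big|\int\big(\Gamma\nabla U\cdot F
-\operatorname{tr}(\Gamma\nabla_xF)\big)\rmd\mu\Big|
\le2h^3L_G\sqrt d\,\big(\Lambda|F|_{L^2}+|\nabla_xF|_{L^2}\big)
\lesssim h^3m\,[\psi].
\]
This proves \eqref{eq:div}.

\emph{Step 3: moving the starting point.} By \eqref{eq:div} and the Riesz
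representation theorem, there is a field $r=(r^x,r^v)$ with
$\Lambda^2|r^x|_{L^2}^2+|r^v|_{L^2}^2\lesssim\varepsilon^2$ such that
$\zeta=J\xi-r$ is orthogonal in $L^2(\mu)$ to every $\nabla\psi$. By
\eqref{eq:equiv} and \eqref{eq:xi}, $\|r\|_{L^2}\lesssim\varepsilon$ and
$\|\zeta\|_{L^2}\lesssim\varepsilon/h$. Realize the process $(Z_t)$ of the
superposition principle as an $\cF_0$-measurable curve with $Z_0=Y_0$, and set
$Z=Z_1$. Since $\|Z_t-Z_0\|_{L^2}\lesssim\varepsilon/h$ and $\xi$ has Lipschitz
constant $\lesssim h$,
\[
Z-Y_0-J\xi(Y_0)=\int_0^1\big(J\xi(Z_t)-J\xi(Z_0)-r(Z_t)\big)\rmd t=O(\varepsilon).
\]
The map $\cG_h\cP_a$ is Lipschitz for $\|\cdot\|$ with constant at most one by
\eqref{eq:chain}, and $\cP_a$ commutes with shifts of the velocity. Moreover
$(e^{hA}-I)J\xi(Y_0)=O(\varepsilon)$ by \eqref{eq:AJ} and \eqref{eq:xi}. Hence
\[
\cG_h\cP_aZ=\cG_h\cP_aY_0+J\xi(Y_0)+O(\varepsilon),
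\]
which together with \eqref{eq:mean} proves \eqref{eq:goal}.
\end{proof}

\end{document}
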